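# A Uniform Polylogarithmic Complexity Bound for Nonlinear Model Predictive Control with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear model predictive controller must solve a nonconvex problem within a deadline, whatever the state of the plant. Local superlinear rates give no such guarantee, and the global bound available for forward-backward methods such as PANOC is $O(\varepsilon^{-2})$. We consider parametric problems of fixed dimension with globally subanalytic data, a smooth cost with Lipschitz gradient, and a possibly nonconvex input penalty with bounded domain. We give a deterministic algorithm that finds an $\varepsilon$-critical point, no worse in cost than the warm start, with $O(\log^4(1/\varepsilon))$ oracle calls and real arithmetic operations. The bound is uniform over all parameters and warm starts. The algorithm uses only values, gradients and proximal mappings, and needs no regularity of the solutions. The exponent is independent of the horizon, while the constant depends on the family of problems and is not explicit. If the family is known and only oracle calls are counted, $O(\log(1/\varepsilon))$ calls suffice, and this order is optimal for the class.

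## I. Introduction

In nonlinear model predictive control (NMPC), one optimal control problem is solved repeatedly for different initial states. The relevant measure of an NMPC solver is therefore its worst running time over a whole family of problems.

For linear MPC this quantity is well understood, and bounds logarithmic in the accuracy are available [1], [2]. Recent execution-time certificates for NMPC replace the nonlinear program with a convex quadratic one, obtained by linearization [3] or by a Koopman model [4]. They do not bound the time needed to solve the nonlinear program itself.

### A. Problem framework and motivation

Stella, Themelis, Sopasakis and Patrinos [5] write the single-shooting problem as the minimization of a smooth cost $\ell$ plus a nonsmooth penalty $g$. Their algorithm, PANOC, shows that the operations of forward-backward splitting (FBS) suffice for Newton-type convergence. Its superlinear rate holds at a strong local minimum where the fixed-point residual is strictly differentiable, for directions satisfying the Dennis–Moré condition. Globally, its line search gives a residual below $\varepsilon$ after $O(\varepsilon^{-2})$ iterations.

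The local result cannot be applied uniformly. As the state varies, constraints become weakly active and local minima merge or disappear. Near such states the region of fast convergence shrinks, and the iterates may have to cross long, almost flat valleys.

Even the family $\ell_\theta(u)=\theta u$ on $[-1,1]$ shows the gap between local and uniform rates. For $\theta=2\varepsilon$, FBS started at $u=1$ needs $\Omega(1/\varepsilon)$ iterations, and so does PANOC with uniformly bounded matrices. This valley is straight, but in general valleys are curved, narrow and broken by kinks.

We ask whether the forward-backward oracle permits fast convergence *uniformly over the family, from any initial guess*.

### B. Contributions and related works

The answer is positive under Assumption 1 below, which requires fixed dimension, subanalytic data, a Lipschitz gradient and bounded inputs. This covers analytic dynamics, soft state constraints, sparsity penalties and finite input sets.

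1. A deterministic algorithm computes an $\varepsilon$-critical point with $O(\log^3(1/\varepsilon))$ proximal evaluations and $O(\log^4(1/\varepsilon))$ gradient evaluations and arithmetic operations, uniformly over the family (Theorem 8). It needs a stepsize and a bounding radius, but no description of the family.
2. For semialgebraic data, the constant depends only on the dimension and on the number and degrees of the defining polynomials. The scale of the problem enters through the logarithm alone (Corollary 9).
3. For a known family and with free computation, $O(\log(1/\varepsilon))$ oracle calls suffice. On one scalar family, every deterministic method needs $\Omega(\log(1/\varepsilon))$ calls (Theorem 10). Thus no deterministic method has a uniform superlinear bound on the class.

Some structural assumption is necessary. For general functions with Lipschitz gradient on a square, $\Theta(\varepsilon^{-1/2})$ queries are needed [6], [7]. In high dimension, methods of order $p$ need $\Omega(\varepsilon^{-(p+1)/p})$ queries [8].

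Subanalyticity is usually exploited through the Kurdyka–Łojasiewicz inequality [9], whose constants depend on the instance. The fast rates in [10], [11], and those for degenerate solutions in [12]–[14], are likewise local and concern a single instance. If the data are explicitly given polynomials, real algebraic algorithms already have excellent dependence on $\varepsilon$ [15]. Here the data may be transcendental, and their pieces are hidden behind an oracle.

The construction draws on several known ideas:

- Writing the forward-backward envelope as a difference of Moreau envelopes is due to [16].
- Following valleys goes back to the ravine method of Gelfand and Tsetlin; see [12]. Curves on which some coordinates are stationary are followed in [17], and definable curves control the length of gradient trajectories in [18].
- We use compass search [19] and predictor-corrector continuation [20].
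- The estimate of exceptional values is a form of Yomdin's quantitative Sard theorem [21]. Derivative bounds like Lemma 2 appear in [22].
- The upper bound in Theorem 10 adapts the halving method of learning theory [23].

The main new step is Proposition 7. It shows that a recursion on the number of variables makes only a *bounded* number of calls at each level, whatever the accuracy. This is why the exponent of the logarithm does not grow with the dimension.

Section II states the problem, Section III presents and analyzes the algorithm, and Section IV determines the oracle complexity.

## II. Problem Formulation

Consider the family of problems
$$
\operatorname*{minimize}_{u\in\mathbb R^n}\ \varphi_\theta(u)=\ell_\theta(u)+g_\theta(u),\qquad \theta\in\Theta\subseteq\mathbb R^p. \tag{1}
$$
We write *definable* for globally subanalytic [24], [25]. Semialgebraic functions and restrictions of analytic functions to compact boxes are definable. The class is closed under composition, differentiation and partial minimization.

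**Assumption 1.**

- (i) Each $\nabla\ell_\theta$ is $L$-Lipschitz, and $\sup_\theta\|\nabla\ell_\theta(0)\|<\infty$.
- (ii) Each $g_\theta$ is proper and lower semicontinuous, and all the domains $\operatorname{dom}g_\theta$ lie in one bounded set.
- (iii) The function $(\theta,u)\mapsto g_\theta(u)$ is definable on its domain, and $(\theta,u)\mapsto\ell_\theta(u)$ is definable on $\Theta\times\mathbb B$ for every ball $\mathbb B$.

Fix $\gamma\in(0,1/(2L)]$, and a radius $\varrho>0$ that bounds all the domains and all the vectors $\gamma\nabla\ell_\theta(0)$. We usually omit $\theta$. The forward-backward map is
$$
T_\gamma(u)=\operatorname{prox}_{\gamma g}(u-\gamma\nabla\ell(u)).
$$
A point $\bar u$ is **$\varepsilon$-critical** if $\bar u\in T_\gamma(u)$ for some $u$ with $\|u-\bar u\|\le\gamma\varepsilon$. This is the fixed-point residual test of FBS and PANOC. It implies $\operatorname{dist}(0,\partial\varphi(\bar u))\le3\varepsilon/2$.

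A *gradient evaluation* returns $\ell(u)$ and $\nabla\ell(u)$. A *proximal evaluation* returns an arbitrary element of $\operatorname{prox}_{\gamma g}(z)$ and the value of $g$ there. Arithmetic operations and comparisons on real numbers have unit cost.

Replace $\ell$, $g$ and $\varepsilon$ with $\gamma\varrho^{-2}\ell(\varrho\,\cdot)$, $\gamma\varrho^{-2}g(\varrho\,\cdot)$ and $\gamma\varepsilon/\varrho$. We may then assume throughout that
$$
\gamma=1,\qquad L\le\tfrac12,\qquad \|\nabla\ell(0)\|\le1,\qquad \operatorname{dom}g\subseteq\{\|u\|\le1\}. \tag{2}
$$

### A. Optimal control and state constraints

In single-shooting NMPC, $u=(u_0,\dots,u_{N-1})$ and the parameter is the initial state, possibly together with references and weights. With $x_0=\theta$ and $x_{i+1}=f_i(x_i,u_i)$,
$$
\ell_\theta(u)=\sum_{i=0}^{N-1}\ell_i(x_i,u_i)+\ell_N(x_N),\qquad g(u)=\sum_{i=0}^{N-1}g_i(u_i).
$$
Suppose that $\Theta$ is a compact box, the $f_i$ and $\ell_i$ are real analytic, and the $g_i$ are proper, lower semicontinuous and semialgebraic with bounded domains. Multiply $\ell_\theta$ by a compactly supported semialgebraic $C^2$ function equal to one near the closure of $\operatorname{dom}g$. This leaves $\varphi_\theta$ unchanged, and Assumption 1 then holds.

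State constraints can be softened as in [5], by adding Moreau envelopes of closed convex functions to the stage costs. If these functions are semialgebraic and are composed with analytic maps, the assumption still holds.

### B. Uniform estimates for definable families

We use the following standard facts [24]–[26], all of which hold uniformly in parameters.

- First-order formulas built from definable sets describe definable sets, and definable injections preserve dimension.
- Definable sets admit finite $C^2$ cell decompositions. In particular, the members of a definable family of subsets of $\mathbb R$ are unions of boundedly many intervals and points.
- Definable functions of one variable are $C^1$ and monotone on boundedly many pieces.
- Definable set-valued maps have definable selections.

The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line. They may depend on the family, on $n$, and on the seed sequence fixed in Section III-B. They never depend on $\theta$, $\varepsilon$ or the iterates.

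**Lemma 1 (Thickening).** *Let $X$ range over a definable family. If $X$ lies in a box $Q\subset\mathbb R^j$ with sides at least $\rho$, and $0<\eta\le\rho$, then*
$$
\operatorname{vol}(X+[-\eta,\eta]^j)\le\operatorname{vol}X+C(\eta/\rho)\operatorname{vol}Q .
$$

*Proof.* Thicken in one coordinate at a time. A line in that direction meets the current set in boundedly many intervals, so the length of the intersection grows by at most $C\eta$. The lines that meet the set have total cross-section at most $3^{j-1}\operatorname{vol}Q/\rho$. Apply Fubini's theorem. ∎

**Lemma 2 (Derivatives of all orders).** *Let $F(\lambda,t)$ be bounded and definable, with $t\in\mathbb R$. For each $\lambda$ there is a nonempty set $\Pi$ of at most $C$ points such that, on the domain of $F(\lambda,\cdot)$ outside $\Pi$,*
$$
|\partial_t^kF(\lambda,t)|\le C^{k+1}k!\,\operatorname{dist}(t,\Pi)^{-k}\qquad\text{for all }k\ge0. \tag{3}
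$$

*Proof.* The preparation theorem of Parusiński and Lion–Rolin ([27]; [25, Thm. 1.8.2]) partitions the domain into finitely many cells. On each cell whose fibers are open intervals,
$$
F(\lambda,t)=\alpha(\lambda)\,|t-\zeta(\lambda)|^{q}\,V(\chi(\lambda,t)),\qquad t\ne\zeta(\lambda).
$$
Here $\chi$ is bounded and has components $\alpha_i(\lambda)|t-\zeta(\lambda)|^{q_i}$. The exponents are rational, and $V$ is analytic and nonzero near the closure of the range of $\chi$.

Let $\Pi$ contain the centers $\zeta(\lambda)$ and the endpoints of the fibers. Let $t$ move in a complex disc of radius $\kappa|t-\zeta(\lambda)|$. Each monomial then changes by a factor $1+O(\kappa)$. For a small fixed $\kappa$, the map $\chi$ stays in a complex neighborhood on which $V$ is holomorphic and bounded. The prefactor is bounded because $F$ and $1/V$ are. Cauchy's estimates give (3). ∎

## III. A Nested Forward-Backward Newton-Type Algorithm

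### A. Forward-backward envelope

Under (2), the forward-backward envelope is
$$
\varphi_\gamma(u)=\ell(u)-\tfrac12\|\nabla\ell(u)\|^2+g^1(u-\nabla\ell(u)),
$$
where $g^1(z)=\min_w\{g(w)+\frac12\|w-z\|^2\}$. It satisfies [5], [10]
$$
\varphi_\gamma\le\varphi,\qquad \varphi(\bar u)\le\varphi_\gamma(u)-\tfrac14\|u-\bar u\|^2\quad\text{for }\bar u\in T_\gamma(u). \tag{4}
$$
We work in the variable $z=u-\nabla\ell(u)$. This change of variable has a $2$-Lipschitz inverse $U$. Define
$$
E(z)=\varphi_\gamma(U(z)),\qquad S(z)=U(z)-\operatorname{prox}_g(z),\qquad E_a(z)=E(z)-\langle a,z\rangle .
$$
Thus $S(z)$ is the fixed-point residual at $U(z)$. We call $a$ a *tilt*.

**Proposition 3.**

- (i) *Every $s\in S(z)$ satisfies $\|s\|\le2\|z\|+3$ and*
$$
E(z')\le E(z)+\langle s,z'-z\rangle+\|z'-z\|^2\qquad\text{for all }z'. \tag{5}
$$
- (ii) *If $\|a\|\le1$, then $E_a\ge E(0)-12$, and $E_a(z)\le E(0)+15$ implies $\|z\|\le15$.*
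- (iii) *Let $0<\nu\le\frac12$. One proximal evaluation and $O(\log(1/\nu))$ gradient evaluations give $\tilde E(z)$ and $\tilde s(z)$ that, for $\|z\|\le16$, are within $\nu$ of $E(z)$ and of an element of $S(z)$.*

*Proof.* We have $E=H+g^1$, where $H(z)=\max_u\{\ell(u)-\frac12\|u-z\|^2\}$ and the maximum is attained at $U(z)$. The gradient $\nabla H(z)=U(z)-z=\nabla\ell(U(z))$ is $1$-Lipschitz. For $\bar u\in\operatorname{prox}_g(z)$,
$$
g^1(z')\le g^1(z)+\langle z-\bar u,z'-z\rangle+\tfrac12\|z'-z\|^2 .
$$
Adding the quadratic upper bound for $H$ gives (5). The bound on $s$ follows from $\|U(z)\|\le2\|z\|+2$.

The map $\mathrm{id}-\nabla\ell$ is the $\frac32$-Lipschitz gradient of a convex function. Hence $U=\nabla(H+\frac12\|\cdot\|^2)$ is $\frac23$-strongly monotone. Also, $g^1-\frac12\|\cdot\|^2$ is $1$-Lipschitz by (2). Therefore $E_a(z)-E(0)\ge\frac13\|z\|^2-4\|z\|$, which gives (ii).

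For (iii), start at $u=z$ and repeat $u\leftarrow z+\nabla\ell(u)$ exactly $\lceil\log_2(18/\nu)\rceil$ times. The initial distance to $U(z)$ is at most $18$, and each step at least halves it. Return $\tilde s=u-\bar u$ and $\tilde E=\ell(u)-\frac12\|u-z\|^2+g^1(z)$. The error in $\tilde E$ is at most $\frac34\nu^2$. ∎

By (i), $E$ is Lipschitz on bounded sets, uniformly in $\theta$. We write $\tilde E_a=\tilde E-\langle a,\cdot\rangle$.

### B. The algorithm

Let $r_n$ be the largest integer power of two not exceeding $\min\{\varepsilon/(4\sqrt n),\,1/(200n)\}$. Set $r_{j-1}=r_j^{35}$ and $\nu=r_0^3$.

Level $j$ of the algorithm changes only the first $j$ coordinates. At this level we write
$$
r=r_j,\qquad \eta=r^5,\qquad r'=r_{j-1}=\eta^7,\qquad D=\log_2(1/\eta),
$$
so that $\nu\le\eta^{21}$. We split $z=(y,t,c)\in\mathbb R^{j-1}\times\mathbb R\times\mathbb R^{n-j}$. A subscript $y$ selects the first $j-1$ coordinates of a vector.

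For $\tau\in[1,2]$, a point $z$ is **$(j,a,\tau)$-stable** if
$$
\tilde E_a(z\pm r_je_i)\ge\tilde E_a(z)-\tau r_j^2\qquad\text{for }i=1,\dots,j. \tag{6}
$$
If also $\|z\|\le15$, then $E_a(z\pm r_je_i)\ge E_a(z)-3r_j^2$, and (5) gives
$$
|s_i-a_i|\le4r_j\qquad\text{for all }s\in S(z),\ i\le j. \tag{7}
$$

Fix once and for all a dense sequence of *seeds* $\omega^0,\omega^1,\dots$ in $[0,1]^n$, for example an enumeration of the dyadic points. Each seed selects a small tilt. The algorithm makes the first $j-1$ coordinates stationary for that tilt, and then follows the resulting curve in coordinate $j$.

---

**Algorithm 1.** Given $u^0\in\operatorname{dom}g$, compute $z=\textsf{Descend}(n,\,u^0-\nabla\ell(u^0),\,0,\,1)$ and return $\bar u\in\operatorname{prox}_g(z)$.

**Procedure** $\textsf{Descend}(j,z,a,\tau)$. For $k=1,2,\dots$:

1. If $z$ is $(j,a,\tau)$-stable, return $z$. This always holds for $j=0$.
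2. Replace $z$ with a point $z\pm re_i$ that violates (6).
3. Let $2^l$ be the largest power of two dividing $k$. With $\omega=\omega^l$, set
$$b=a+r^3(\omega_1,\dots,\omega_{j-1},0,\dots,0),\qquad \tau'=1+\omega_j .$$
4. Set $z\leftarrow\textsf{Descend}(j-1,z,b,\tau')$.
5. Repeat $D$ times: $z\leftarrow\textsf{Follow}(z)$.

**Procedure** $\textsf{Follow}(z)$, with $z=(y,t,c)$ and the current $j,b,\tau'$.

1. Let $P$ be the constant polynomial $y$.
2. For $h=\eta^7,2\eta^7,4\eta^7,\dots,1$, take $D+1$ equispaced nodes from $t-h$ to $t+h$, and do the following.
   - (a) At each node $t'$, set $y'=P(t')$. Form the forward-difference Jacobian $J$ of $\tilde s_y(\cdot,t',c)$ at $y'$, with increment $\eta^5$. If $J$ is invertible, repeat six times
   $$y'\leftarrow y'-J^{-1}\big(\tilde s_y(y',t',c)-b_y\big).$$
   Record the candidate $(y',t',c)$.
   - (b) Replace $P$ with the polynomial of degree at most $D$ interpolating these $D+1$ pairs $(t',y')$.
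3. Keep the candidates that have norm at most $15$ and are $(j-1,b,\tau')$-stable. Among them and $z$, return a point with the least value of $\tilde E_b$.

---

For $j=1$ there is no variable $y$, and the candidates are the nodes themselves.

One execution of steps 2–5 of Descend is a *round*. The $D+1$ points produced in steps 4 and 5 are *visited* in that round. A call is *admissible* if
$$
\tau\in[1,2],\qquad \|a\|\le\textstyle\sum_{i>j}r_i^2,\qquad E_a(z)\le E(0)+14 .
$$

**Theorem 4 (Termination and descent).** *Under Assumption 1(i)–(ii), Algorithm 1 terminates with an $\varepsilon$-critical point $\bar u$ satisfying $\varphi(\bar u)\le\varphi(u^0)$. Moreover, all its calls are admissible, and each call has the following properties.*

- (i) *It performs at most $33/r^2$ rounds and does not increase $E_a$.*
- (ii) *Each visited point $z$ is $(j-1,b,\tau')$-stable and satisfies $\|z\|\le15$ and $E_b(z)\le E(0)+14$, with $b,\tau'$ those of its round.*
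- (iii) *If $z'$ is visited in a later round than $z$, then $E_b(z')\le E_b(z)-r^2/4$ for every tilt $b$ used in the call.*

*Proof.* We prove (i)–(iii) for admissible calls by induction on $j$. The case $j=0$ is trivial.

Let a round start at $x$ with $E_a(x)\le E(0)+14$, and let $x'$ be the result of step 2. Then $E_a(x')\le E_a(x)-r^2+2\nu$. Since $\|b-a\|\le\sqrt n\,r^3\le r^2/200$, we have $|E_a-E_b|\le0.08r^2$ on the ball of radius $16$. The call in step 4 is therefore admissible.

Let $z^0,\dots,z^D$ be the visited points. By induction, $E_b(z^0)\le E_b(x')$. Follow never increases $\tilde E_b$, so $E_b(z^{i'})\le E_b(z^i)+2\nu$ for $i'>i$. This gives (ii), as well as
$$
E_a(z^i)\le E_a(x)-0.8r^2,\qquad E_a(z^D)\le E_a(z^i)+0.17r^2 .
$$
The next round starts at $z^D$. The first inequality and Proposition 3(ii) give (i). Together, the two inequalities give $E_a(z')\le E_a(z)-0.63r^2$ in the setting of (iii). Passing from $a$ to $b$ costs at most $0.16r^2$, which proves (iii).

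The initial point has norm at most $5/2$, so (5) shows that the first call is admissible. Let $z$ be its output and $u=U(z)$. Then $\bar u\in T_\gamma(u)$, and (7) gives $\|u-\bar u\|\le4\sqrt n\,r_n\le\varepsilon$. By (4), $\varphi(\bar u)\le E(z)\le\varphi_\gamma(u^0)\le\varphi(u^0)$. ∎

### C. Valleys of the envelope

From now on all of Assumption 1 is in force. Fix a call at level $j\ge1$, during which $a$ and $c$ are constant. The sets constructed below belong to definable families with parameters $(\theta,c,a,r,\omega)$, where $r$ is treated as a real variable. This makes all constants independent of the call.

Let
$$
\Gamma=\{(w,t,y):\ \|(y,t,c)\|\le16,\ \ w=s_y\text{ for some }s\in S(y,t,c)\}.
$$
For two points of $\Gamma$ with the same $t$, (5) gives $\langle w-w',y-y'\rangle\le2\|y-y'\|^2$. Thus $(w,t,y)\mapsto(3y-w,t)$ is injective on $\Gamma$, and $\dim\Gamma\le j$.

Take a $C^2$ cell decomposition compatible with $\Gamma$, with the variables ordered as $(\theta,c,w,t,y)$. Over each open cell of the $(w,t)$-space, $\Gamma$ is the union of the graphs of at most $C$ maps $y=Y(w,t)$ of class $C^2$. We call them *sheets*. For a sheet with $A=\partial_wY(w,t)$, put
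$$
\mu(w,t)=\max_i\big(-\tfrac12(A^{-1})_{ii}\big),
$$
with $\mu=+\infty$ if $A$ is singular and $\mu=0$ if $j=1$.

Let $B\subseteq\mathbb R^j$ be the union of the non-open cells and of the points where some sheet has a first partial derivative larger than $\eta^{-1}$, or a second one larger than $\eta^{-2}$, in absolute value.

For $\omega\in[0,1]^n$, define $b$ and $\tau'$ as in step 3. Let $\Delta(\omega)$ be the set of $t\in[-16,16]$ for which at least one of the following holds:

- the cube $(b_y,t)+[-\eta,\eta]^j$ meets $B$;
- some sheet has $|\mu(b_y,t)-\tau'|\le\eta$.

For $t\notin\Delta(\omega)$, the cube lies in a single open cell. We write $|\cdot|$ for the length of a subset of $\mathbb R$.

**Lemma 5 (An early seed is good).** *There are constants $M$ and $C$ such that, for every call, some $l\le M$ satisfies $|\Delta(\omega^l)|\le Cr^2$.*

*Proof.* Consider a component $Y_m$ of a sheet. On a line in direction $i$, the set where $|\partial_iY_m|>\eta^{-1}$ consists of boundedly many intervals. Each has length at most $32\eta$, because $|Y_m|\le16$. Similarly, on a line in direction $k$, the set where $|\partial_iY_m|\le\eta^{-1}$ and $|\partial_k\partial_iY_m|>\eta^{-2}$ consists of boundedly many intervals of length at most $2\eta$.

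Let $Q=(a_y+[-r^3,2r^3]^{j-1})\times[-17,17]$. By Fubini's theorem and Lemma 1, the set $(B\cap Q)+[-\eta,\eta]^j$ has volume at most $C(\eta/r^3)\operatorname{vol}Q=Cr^2\operatorname{vol}Q$. For fixed $(b_y,t)$, the condition on $\mu$ holds for a set of $\omega_j$ of length at most $C\eta$. Hence
$$
\int_{[0,1]^n}|\Delta(\omega)|\,d\omega\le C_1r^2
$$
for a constant $C_1$.

The set $W=\{\omega:|\Delta(\omega)|>4C_1r^2\}$ thus has volume at most $1/4$. It belongs to a definable family, since the length of a union of boundedly many intervals is a definable function of their endpoints.

By Lemma 1, there is a constant $\delta>0$ such that $W+[-\delta,\delta]^n$ has volume less than one. So some point of $[0,1]^n$ has no element of $W$ within distance $\delta$ in the maximum norm. Choose $M$ such that $\omega^0,\dots,\omega^M$ are $\delta$-dense in $[0,1]^n$. ∎

The *valley* of a seed is
$$
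\Sigma(\omega)=\{(t,Y(b_y,t)):\ t\in[-16,16]\setminus\Delta(\omega),\ Y\text{ a sheet with }\mu(b_y,t)<\tau'-\eta\}.
$$
When $g$ is nonconvex, $E$ can have arbitrarily sharp ridges, on which Newton's method has no uniform basin of attraction. The next lemma shows that the stability test excludes them.

**Lemma 6 (Stable points and Newton corrections).** *There is a constant $\eta_0>0$ such that the following hold for $\eta\le\eta_0$ and every $\omega$.*

- (i) *If $z=(y,t,c)$ is $(j-1,b,\tau')$-stable, $\|z\|\le15$ and $t\notin\Delta(\omega)$, then $\|y-y_*\|\le C\eta^6$ for some $(t,y_*)\in\Sigma(\omega)$.*
- (ii) *Let $(t,y_*)\in\Sigma(\omega)$. If step 2(a) of Follow starts at node $t$ within $\eta^5$ of $y_*$, then it ends within $\eta^{10}$ of $y_*$, at a $(j-1,b,\tau')$-stable point.*

*Proof.* Both claims are immediate for $j=1$, so let $j\ge2$. Put $\psi=E_b(\cdot,t,c)$. Call $\sigma$ a *supergradient* of $\psi$ at $y$ if
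$$
\psi(y')\le\psi(y)+\langle\sigma,y'-y\rangle+\|y'-y\|^2\qquad\text{for all }y'.
$$
By (5), $s_y-b_y$ is a supergradient for every $s\in S(y,t,c)$. In particular, $w-b_y$ is a supergradient at $Y(w,t)$, and $\psi-\|\cdot\|^2$ is concave.

*Local smoothness.* Let $t\notin\Delta(\omega)$, $y_*=Y(b_y,t)$ and $A=\partial_wY(b_y,t)$, so that $\|A\|\le C/\eta$. If $A$ is invertible, the local inverse of $Y(\cdot,t)$ provides a $C^2$ selection of supergradients near $y_*$. Applying the supergradient inequality in both directions shows that a continuous selection is the gradient. Hence $\psi$ is $C^3$ near $y_*$, with $\nabla^2\psi(y_*)=A^{-1}\preceq2I$.

Suppose in addition that $\|A^{-1}\|\le C$. The second derivatives of $Y$ are at most $\eta^{-2}$ on the cube. By the inverse function theorem, the local inverse then exists on a ball of radius $\eta^2/C\ge\eta^3$. For $\|y-y_*\|\le\eta^3$ we obtain $\|(y,t,c)\|\le16$ and
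$$
\|\nabla^2\psi(y)\|\le C,\qquad \|\nabla^3\psi(y)\|\le C\eta^{-2},\qquad \|\tilde s_y(y,t,c)-b_y-\nabla\psi(y)\|\le\nu. \tag{8}
$$

*Proof of (i).* Take $s\in S(z)$ and $w=s_y$. By (7), $\|w-b_y\|_\infty\le4r'$. Hence $y=Y(w,t)$ for some sheet, and $\|y-y_*\|\le Cr'/\eta=C\eta^6$. It remains to bound $\mu$.

The concave function $d\mapsto\psi(y+d)-\|d\|^2$ attains its minimum over $\{\|d\|_1\le r'\}$ at a vertex. Stability and (5) therefore give
$$
-4r'^2\le\psi(y+d)-\psi(y)\le5r'^2\qquad\text{for }\|d\|_1\le r'.
$$
Let $\sigma$ be a supergradient at $y+d$ with $\|d\|_1\le r'/2$. A further step of length $r'/2$ against its largest coordinate yields
$$
-4r'^2\le5r'^2-\tfrac12r'\|\sigma\|_\infty+\tfrac14r'^2,
$$
so $\|\sigma\|_\infty\le19r'$.

Now let $\|e\|_\infty=1$ and $w'=w+24r'e$. The supergradient $w'-b_y$ at $Y(w',t)$ has maximum norm at least $20r'$. Consequently
$$
\tfrac12r'<\|Y(w',t)-y\|_1\le24r'\|Ae\|_1+Cr'^2\eta^{-2}.
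$$
For small $\eta$ this gives $\|Ae\|_1\ge1/50$. Thus $\|A^{-1}\|\le C$, and (8) applies. Adding the two stability inequalities in coordinate $i$ gives
$$
r'^2\big((A^{-1})_{ii}+O(\eta^4)\big)=\psi(y+r'e_i)+\psi(y-r'e_i)-2\psi(y)\ge-2\tau'r'^2-4\nu .
$$
So $\mu(b_y,t)\le\tau'+O(\eta^4)$. Since $t\notin\Delta(\omega)$, this forces $\mu(b_y,t)<\tau'-\eta$.

*Proof of (ii).* Here $\mu<2$. The matrix $2I-A^{-1}$ is positive semidefinite with diagonal entries at most $6$. Hence $\|A^{-1}\|\le C$, and (8) applies.

It follows that $J=A^{-1}+O(\eta^3)$ and $AJ=I+O(\eta^2)$. Thus $J$ is invertible and $\|J^{-1}\|\le C/\eta$. One correction maps an error $e$ with $\|e\|\le\eta^5$ to an error of norm at most
$$
C\eta^2\|e\|+C\nu/\eta\le\eta\|e\|+\eta^{19}.
$$
After six corrections, $\|y'-y_*\|\le\eta^{10}$. Then $\|\nabla\psi(y')\|\le C\eta^{10}=C\eta^3r'$, and Taylor's formula gives
$$
\psi(y'\pm r'e_i)-\psi(y')\ge-(\mu+C\eta^3)r'^2\ge-\tau'r'^2+2\nu .
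$$
The computed values therefore pass the stability test. ∎

### D. A uniform polylogarithmic bound

**Proposition 7 (Boundedly many rounds).** *Every call of Descend made by Algorithm 1 performs at most $C$ rounds.*

*Proof.* By Theorem 4(i), we may assume that $\eta$ is smaller than any fixed constant. Fix the seed $\omega=\omega^l$ of Lemma 5, with its $b$ and $\tau'$. It is used in every round whose number is an odd multiple of $2^l$, and $l\le M$. It therefore suffices to bound the number of those rounds, and we consider only points visited in them.

*Step 1: splitting the valley into arcs.* The set $\Sigma(\omega)$ has finite fibers over $t$. By cell decomposition and Lemma 2, there is a set $\Pi\ni\pm16$ of at most $C$ points with the following properties. Over each component $I$ of $[-16,16]\setminus\Pi$, the valley is a union of at most $C$ graphs of smooth maps $Y:I\to\mathbb R^{j-1}$, which we call *arcs*. Each arc satisfies (3). Its height
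$$
m(t)=E_b(Y(t),t,c)
$$
is $C^1$, and either $|m'|\ge\eta$ throughout $I$ (a *steep* arc) or $|m'|<\eta$ throughout $I$ (a *flat* arc).

Put $\Delta'=\Delta(\omega)\cup(\Pi+[-\eta,\eta])$, so that $|\Delta'|\le Cr^2$. By Lemma 6(i), every visited point $z=(y,t,c)$ with $t\notin\Delta'$ can be *attached* to an arc such that
$$
\|y-Y(t)\|\le C\eta^6,\qquad |E_b(z)-m(t)|\le C\eta^6. \tag{9}
$$
Call a visited point *exceptional* if $t\in\Delta'$ or if it is attached to a flat arc.

*Step 2: few rounds visit an exceptional point.* By (7), the visited points with $t\in\Delta'$ lie in
$$
X=\{z=(y,t,c):\ \|z\|\le15,\ t\in\Delta',\ \|s_y-b_y\|_\infty\le\eta\text{ for some }s\in S(z)\}.
$$
For each $\xi\in E_b(X)$, choose definably a point $z(\xi)\in X$ with $E_b(z(\xi))=\xi$. Apart from boundedly many points, $E_b(X)$ consists of boundedly many open intervals on which $z(\cdot)$ is $C^1$ with monotone coordinates.

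Apply (5) to $z(\xi+\delta)$ and let $\delta\to0$ from both sides. This gives
$$
1=\langle s-b,\dot z(\xi)\rangle\le\eta\|\dot y(\xi)\|_1+C|\dot t(\xi)| .
$$
On each interval, every coordinate of $y$ has variation at most $30$, and $t$ has variation at most $|\Delta'|$. Integration yields $|E_b(X)|\le Cr^2$.

By (9), the values of the points attached to one flat arc lie in an interval of length $C\eta$. So all exceptional values lie in at most $C$ intervals of total length at most $Cr^2$. Values from different rounds differ by at least $r^2/4$, by Theorem 4(iii). Hence at most $C$ rounds visit an exceptional point.

*Step 3: continuation along an arc.* Let Follow start at $z=(y,t,c)$, attached to a steep arc $Y$, and let $d=\operatorname{dist}(t,\Pi)\ge\eta$. We claim that there is a constant $\kappa\in(0,1/16]$ such that all candidates from windows with $h\le\kappa d$ are stable and lie within $\eta^{10}$ of the arc.

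These windows stay at distance at least $d/2$ from $\Pi$. By Lemma 6(ii), it suffices to show that $\|P(t')-Y(t')\|\le\eta^5$ at their nodes. For $h=\eta^7$, the error is at most $C\eta^6+Ch/d\le C\eta^6$.

Suppose the claim holds for $h$, and $2h\le\kappa d$. On the doubled window, the absolute values of the Lagrange basis polynomials sum to at most
$$
\sum_{k=0}^D\frac{3^D}{(2/D)^D\,k!\,(D-k)!}=\frac{(3D)^D}{D!}\le9^D\le\eta^{-4}.
$$
The interpolation remainder formula and (3) then give
$$
\|P(t')-Y(t')\|\le\eta^{-4}\eta^{10}+C\,(6Ch/d)^{D+1}\qquad\text{for }|t'-t|\le2h.
$$
Choose $\kappa$ with $3C\kappa\le2^{-6}$. Since $2^{-D}=\eta$, the right-hand side is $O(\eta^6)$. This proves the claim.

*Step 4: each steep arc is used $O(D)$ times.* Assume that $m$ is decreasing; the other case is symmetric. Since $\eta^7\le\kappa d\le1$, one of the windows has $\kappa d/2<h\le\kappa d$. Its candidate $\hat z$ at $t+h$ satisfies
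$$
E_b(\hat z)\le m(t+h)+C\eta^{10}\le m(t)-\tfrac12\kappa\eta^2+C\eta^{10}<E_b(z).
$$
By Theorem 4(ii) and Proposition 3(ii), $\|\hat z\|\le15$. So $\hat z$ is kept in step 3 of Follow.

Follow may return another candidate, possibly on another arc, but its computed value is no larger. Hence every point $z'$ visited afterwards has $E_b(z')\le E_b(\hat z)+2\nu$. For later rounds this uses Theorem 4(iii).

If such a point is attached to the same arc at abscissa $t'$, then (9) gives $m(t')\le m(t+h)+C\eta^6$. Since $m'\le-\eta$,
$$
t'\ge t+h-C\eta^5\ge t+\kappa d/4 .
$$
The intervals $[t,t+\kappa d/4]$ of the successive starts on this arc therefore do not overlap. Each contributes at least $\kappa/8$ to
$$
\int_{\{x\in I:\ \operatorname{dist}(x,\Pi)\ge\eta/2\}}\frac{dx}{\operatorname{dist}(x,\Pi)}\le2\ln\frac{32}{\eta}\le CD .
$$
There are boundedly many arcs, so at most $CD$ executions of Follow start at nonexceptional points.

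A round with no exceptional point contains $D$ such executions. There are thus at most $C$ of these rounds, and Step 2 bounds the others. ∎

**Theorem 8 (Uniform complexity).** *Under Assumption 1, with $\gamma\le1/(2L)$ and $\varrho$ fixed, there is a constant $C$ with the following property. For every $\theta\in\Theta$, $u^0\in\operatorname{dom}g_\theta$ and $\varepsilon\in(0,\frac12]$, Algorithm 1 returns an $\varepsilon$-critical point $\bar u$ with $\varphi_\theta(\bar u)\le\varphi_\theta(u^0)$. It uses at most*

- *$C\log^3(1/\varepsilon)$ proximal evaluations, and*
- *$C\log^4(1/\varepsilon)$ gradient evaluations and arithmetic operations.*

*Proof.* Correctness is Theorem 4. The recursion has depth $n$, so Proposition 7 bounds the total number of rounds over all levels by a constant. At every level, $D$ and $\log(1/\nu)$ are $O(\log(1/\varepsilon))$.

A round executes Follow $D$ times. Each execution treats $7D+1$ windows of $D+1$ nodes, with $O(n)$ evaluations of $(\tilde E,\tilde s)$ and one matrix factorization per node. This amounts to $O(\log^3(1/\varepsilon))$ evaluations, and Proposition 3(iii) gives the oracle counts.

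Passing from one window to the next multiplies the data by a $(D+1)\times(D+1)$ matrix that depends only on $D$. This takes $O(D^4)$ operations per round. ∎

**Corollary 9 (Semialgebraic problems).** *Let $\nabla\ell$ be $L$-Lipschitz, and let $g$ be proper and lower semicontinuous with bounded domain. Suppose that the graphs of $\ell$ and $g$ are Boolean combinations of at most $q$ polynomial inequalities of degree at most $q$. Choose $\gamma$ and $\varrho$ as in Section II. Then the bounds of Theorem 8 hold with $\log(2+\varrho/(\gamma\varepsilon))$ in place of $\log(1/\varepsilon)$, and with $C$ depending only on $n$ and $q$.*

*Proof.* The normalization (2) preserves $n$ and $q$, and there are finitely many Boolean patterns. For each pattern, take the coefficients of the polynomials as the parameter. The coefficients that describe a problem satisfying (2) and Assumption 1(i)–(ii) form a semialgebraic set, by the Tarski–Seidenberg theorem. Apply Theorem 8 to these finitely many families. ∎

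**Remark (The constant).** The proof gives a constant that grows very rapidly with $n$; the inner tolerances alone involve the exponent $35^n$. Theorem 8 describes the dependence on accuracy at a fixed horizon, and is not a claim of practical speed. A running time polynomial in both the input size and $\log(1/\varepsilon)$ is not expected, because finding KKT points of box-constrained quadratic programs is CLS-complete [28].

**Remark (Combination with PANOC).** One may first run PANOC for at most $\log^3(1/\varepsilon)$ oracle calls. If it has not met the tolerance, its last forward-backward point is passed to Algorithm 1. The conclusions of Theorem 8 hold for this combination as well.

## IV. Oracle Complexity

We now count only oracle calls, and allow the method to know the family but not the parameter $\theta$.

**Theorem 10.**

- (i) *For every family satisfying Assumption 1, there is a deterministic method that finds an $\varepsilon$-critical point with $O(\log(1/\varepsilon))$ oracle calls, uniformly in $\theta$ and $\varepsilon\in(0,\frac12]$. No bound on its arithmetic cost is claimed.*
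- (ii) *There is a semialgebraic family satisfying Assumption 1, with $n=1$ and $\gamma=1$, on which every deterministic method needs at least $\frac12\log_2(1/\varepsilon)-5$ oracle calls in the worst case, for each $\varepsilon\le1/256$.*

*Proof.* (i) On the closed unit ball, the functions $\Phi_\theta=\varphi_{\theta,\gamma}-\varphi_{\theta,\gamma}(0)$ are uniformly bounded and uniformly Lipschitz, and they form a definable family. Put $\delta=\varepsilon^2/20$.

A definable family of sets has only polynomially many traces on a finite set [26, Ch. 5]. Apply this to the epigraphs of the $\Phi_\theta$ and a grid of mesh $\delta/C$. Functions with the same trace are uniformly within $\delta$ of each other. We obtain a list of at most $\varepsilon^{-C}$ continuous functions such that every $\Phi_\theta$ is within $\delta$ of a member.

Evaluate the envelope at $0$, and then repeat the following. Let $\bar\Phi$ be the pointwise lower median of the list, and let $u$ minimize this continuous function over the ball. Compute $\bar u\in T_\gamma(u)$, and stop if $\|u-\bar u\|\le\varepsilon$.

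Otherwise, (4) gives $\Phi_\theta(\bar u)\le\Phi_\theta(u)-\varepsilon^2/4$, whereas $\bar\Phi(\bar u)\ge\bar\Phi(u)$. So $|\Phi_\theta-\bar\Phi|\ge\varepsilon^2/8>\delta$ at $u$ or at $\bar u$. Evaluate $\Phi_\theta$ at both points, and discard every member that differs from an observed value by more than $\delta$.

At least half of the list is discarded, while a member that approximates $\Phi_\theta$ always remains. The method therefore stops after $O(\log(1/\varepsilon))$ repetitions, each with a bounded number of calls.

(ii) Let $\chi(s)=(3s-s^3)/2$ for $|s|\le1$, and $\chi(s)=\operatorname{sign}s$ otherwise. Let $g$ be the indicator of $[-1,1]$, and
$$
\ell_{x,w}(u)=\frac{w^2}{8}\,u\,\chi\Big(\frac{u-x}{w}\Big),\qquad |x|\le\tfrac12,\quad 0<w\le\tfrac14 .
$$
These functions are $C^1$ and piecewise polynomial, with $|\ell''|\le(3w+3)/8<\frac12$. Hence (2) holds.

Take $w=4\sqrt\varepsilon$. Then $\ell(u)=2\varepsilon u$ for $u>x+w$, and $\ell(u)=-2\varepsilon u$ for $u<x-w$. At such points $|u-T_\gamma(u)|\ge2\varepsilon$. So every $\varepsilon$-critical point lies within $w+\varepsilon\le2w$ of $x$.

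Proximal evaluations reveal nothing about $x$. An adversary keeps an interval of values of $x$ consistent with its answers, initially of length one. After a gradient query at $u$, it keeps the longer of the parts $\{x<u-w\}$ and $\{x>u+w\}$, on which the answer does not depend on $x$. After $k$ queries the interval has length at least $2^{-k}-2w$.

A single output can be correct on the whole interval only if its length is at most $4w$. Thus $2^{-k}\le6w=24\sqrt\varepsilon$, which gives the bound. ∎

## V. Conclusions

For a fixed horizon, subanalytic data with a Lipschitz gradient, and bounded inputs, the oracle used by FBS and PANOC suffices to compute $\varepsilon$-critical points of NMPC problems in polylogarithmic time. The bound is deterministic. It holds for all initial states and warm starts at once, including those whose solutions are degenerate or nonisolated. Logarithmic dependence on the accuracy cannot be avoided by deterministic methods on this class.

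Three questions remain open: (i) whether one algorithm, with no knowledge of the family, can reach $O(\log(1/\varepsilon))$ oracle calls with polylogarithmic arithmetic; (ii) which structures of the dynamics give explicit constants that are moderate in the horizon; and (iii) whether the result extends to hard state constraints.

## References

[1] S. Richter, C. N. Jones, M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Trans. Automat. Control*, 2012.

[2] L. Wu, R. D. Braatz, "A direct optimization algorithm for input-constrained MPC," arXiv:2306.15079.

[3] L. Wu, K. Ganko, S. Wang, R. D. Braatz, "An execution-time-certified Riccati-based IPM algorithm for RTI-based input-constrained NMPC," arXiv:2402.16186.

[4] L. Wu, Y. Che, B. Yang, K. Lin, J. Drgoňa, "Time-certified and efficient NMPC via Koopman operator," arXiv:2602.15596.

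[5] L. Stella, A. Themelis, P. Sopasakis, P. Patrinos, "A simple and efficient algorithm for nonlinear model predictive control," *IEEE CDC*, 2017.

[6] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[7] A. Hollender, M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157.

[8] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[9] H. Attouch, J. Bolte, B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[10] A. Themelis, L. Stella, P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions," *SIAM J. Optim.*, 2018.

[11] A. Bodard, P. Pas, A. Themelis, P. Patrinos, "PANOC-lite: A simpler and more efficient algorithm for composite minimization," arXiv:2604.14503.

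[12] D. Davis, D. Drusvyatskiy, L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791.

[13] C.-p. Lee, S. J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470.

[14] M. Karapetyants, V. Kolmogorov, J. Zapata, "A superlinear arclength endgame for corank-one singular polynomial systems," arXiv:2607.06329.

[15] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, 1992.

[16] A. Themelis, B. Hermans, P. Patrinos, "A new envelope function for nonsmooth DC optimization," *IEEE CDC*, 2020.

[17] C. Daskalakis, N. Golowich, S. Skoulakis, M. Zampetakis, "STay-ON-the-Ridge: Guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games," *COLT*, 2023.

[18] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

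[19] T. G. Kolda, R. M. Lewis, V. Torczon, "Optimization by direct search," *SIAM Review*, 2003.

[20] E. L. Allgower, K. Georg, *Numerical Continuation Methods*, Springer, 1990.

[21] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, 1983.

[22] R. Cluckers, J. Pila, A. Wilkie, "Uniform parameterization of subanalytic sets and diophantine applications," *Ann. Sci. Éc. Norm. Supér.*, 2020.

[23] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Machine Learning*, 1988.

[24] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.

[25] G. Valette, "On subanalytic geometry," arXiv:2507.23622.

[26] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[27] J.-M. Lion, J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, 1997.

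[28] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, "The complexity of computing KKT solutions of quadratic programs," *STOC*, 2024.
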